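\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cG}{\mathcal G}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Log-Partition Critic for Policy Gradient\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse a softmax policy gradient method whose only critic is the log-partition function of the policy minus the log-frequency of the state.
With a constant learning rate and a scalar baseline found by bisection, its regret over $n$ steps of one trajectory is $\tilde O(B S^{3/2} k \sqrt n)$ in every weakly communicating Markov decision process with $S$ states, $k$ actions and bias span at most $B$.
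No mixing assumption, exploring starts or confidence bonuses are used.
In episodic problems with $H$ stages a variant is within a factor $\sqrt H \log(n)$ of minimax optimal, and on bandits with gap $\Delta$ a learning rate of order $\Delta$, rather than $\Delta^2$, gives logarithmic regret.
\end{abstract}

\section{Introduction}

Softmax policy gradient explores only through the randomness of its own policy, and this mechanism is fragile.
\citet{L26a} showed in a diffusion model that even on a bandit it can commit to the worse of two good arms unless the learning rate is as small as the squared gap.
For Markov decision processes (MDPs), polynomial regret bounds for policy gradient methods have relied either on an environment that does the exploring or on confidence bonuses.

Our starting point is the first two lemmas of \citet{L26a}: the sum of the logits is conserved, and $\exp(-\theta)$ grows slowly.
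Together they point to the one degree of freedom that the softmax ignores, the log-partition function, as the source of the trouble.
We put this degree of freedom to work as the critic.
The change repairs the algorithm on bandits. It also makes the algorithm explore efficiently in every weakly communicating MDP, without resets of the environment.

\paragraph{Basic notation}
The nearest point to $z \in (-\infty,\infty]$ in a closed interval $I$ is $\clip_I(z)$, and $z/0 = \infty$ for $z > 0$.
Constants in $O(\cdot)$ are absolute and $\tilde O(\cdot)$ also hides powers of $\log(n)$.
When a single update is discussed, $\theta'$ is the value of $\theta$ after the update, similarly for functions of $\theta$, and expectations are conditioned on the past.

\paragraph{MDP notation}
There are $S$ states and $k \geq 2$ actions, and $N = Sk$.
Action $a$ in state $s$ produces a reward $r \in [0,1]$ and a next state $s'$ from an unknown joint law with expectation $\E_{s,a}$.
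The learner plays for $n$ rounds. We assume $n \geq 9N$, since otherwise our bounds for MDPs are trivial.

In a \emph{continuing} problem a round is one step and the state is never reset.
The learner knows a number $B \geq 1$ for which there exist $g_\star \in [0,1]$ and a function $h$ with values in $[0,B]$ such that
\begin{align}
g_\star + h(s) = \max_a \E_{s,a}[r + h(s')] \qquad \text{for all } s\,. \label{eq:bellman}
\end{align}
Such a pair exists in every weakly communicating MDP, with $g_\star$ the optimal average reward and $B$ any bound on the span of the optimal bias \citep{Put94,BT09}.
The regret is $\Reg_n = \sum_{t=1}^n (g_\star - r_t)$.

In an \emph{episodic} problem a round is one episode. The states are partitioned into $H$ layers.
An episode starts from an unknown distribution $d_1$ on the first layer, passes through the layers in order and ends in an extra state $\bot$.
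There are known caps $c(s) \in [0,1]$ with $c(\bot) = 0$ such that every transition has $0 \leq r \leq c(s) - c(s')$.
This covers rewards in $[0,1/H]$ at each step as well as a single final reward in $[0,1]$.
The expected return of a policy is $v(\pi)$, the optimal value function is $V_\star$ and $v_\star = \ip{d_1,V_\star}$.
The regret $\Reg_n$ is the sum of $v_\star - v(\pi)$ over the policies used in the $n$ episodes.
A bandit is the case $S = H = 1$ with cap $1$.

In both settings $a_\star(s)$ is an action attaining the maximum in the Bellman equation.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Policy gradient with a log-partition critic.\\[3pt]
args: learning rate $\eta$, batch size $m$, intervals $I(s)$, baseline $g$, scale $B$\\
let $\theta(s,a) = 0$ for all $s,a$\\
repeat:\\
\hspace*{1.5em} let $Z(s) = \sum_a \exp(\theta(s,a))$ and $\pi(a|s) = \exp(\theta(s,a))/Z(s)$\\
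\hspace*{1.5em} follow $\pi$ for $m$ rounds and let $T(s)$ be the number of actions taken in $s$\\
\hspace*{1.5em} let $V(s) = \clip_{I(s)}\big(\log(m Z(s)/T(s))\big)$ for all $s$\\
\hspace*{1.5em} for each transition $(s,a,r,s')$ of the batch:\\
\hspace*{3em} add $\eta \delta$ to $\theta(s,a)$, where $\delta = (r-g)/B + V(s') - V(s)$
\end{minipage}}
\end{center}

In episodic problems we always take $g = 0$, $B = 1$, $I(s) = [0,c(s)]$ and $V(\bot) = 0$.
We write $T(s,a)$ for the number of times action $a$ is taken in state $s$ during the batch.

\paragraph{Contribution}
The main result (Theorem~\ref{thm:cont}) is that in continuing problems Algorithm~1, restarted $O(\log(n))$ times to search for $g$, has regret
\begin{align*}
O\big(B S^{3/2} k \sqrt{n} \log(n)^3\big)\,.
\end{align*}
To our knowledge this is the first $\sqrt n$ regret bound for a policy gradient method that holds in all weakly communicating MDPs.
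In episodic problems no search is needed and the regret is $O(Sk\sqrt n \log(n))$ with tuning that depends only on $n$.
This improves to $O(\sqrt{HSkn}\log(n))$ when the exponential is replaced by a function that grows linearly for large logits (Theorem~\ref{thm:epi}).
On bandits the regret is $O(k\log(n)/\eta)$ for every $\eta \leq \Delta/66$ (Proposition~\ref{prop:bandit}).

\paragraph{Related work}
For unmodified policy gradient on bandits, \citet{L26a,L26b} proves a regret of $O(k\log(k)\log(n)/\eta)$ when $\eta = O(\Delta^2/\log(n))$.
\citet{JO26} allow $\eta = O(\Delta/k)$ at the price of an additive term exponential in $k$.
\citet{Bau25} treat two arms and the case of equal gaps.
In MDPs the bounds of \citet{Aga21} and the $\tilde O(n^{5/6})$ regret of \citet{Zha21} involve a distribution mismatch coefficient, and \citet{Li21} show that even exact gradients can take exponential time.
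The actor--critic bounds of \citet{HC26} depend on the smallest stationary probability of a behaviour policy.
Policy optimisation with confidence bonuses avoids such quantities in episodic problems \citep{Sha20,Wu22}.
In continuing problems, $\sqrt n$ regret for policy optimisation is known for ergodic \citep{Wei20} and unichain \citep{GA25} MDPs, with constants involving mixing or hitting times.
Weakly communicating MDPs have been handled by optimistic planning \citep{BT09,BZ24} and optimistic Q-learning \citep{Wei20,ZX23}.

The ingredients of Algorithm~1 have a history.
Adding the temporal difference to the logit of the chosen action is the classical tabular actor \citep{SB98}, revisited by \citet{Gar22}.
A soft maximum of the logits serves as the value function for \citet{Aza12} and \citet{Nac17}.
\citet{Haz19} use the negative log-frequency of a state as a reward, whereas here it is a shaping potential in the sense of \citet{Ng99}.
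Our potentials are relatives of the Bregman divergence of the log-barrier, used for bandits by \citet{Fos16} and on occupancy measures by \citet{Lee20}; see also the bandit algorithms of \citet{WD23} and \citet{ZM24}.
The convexity step in \eqref{eq:fluid} is the entropy dissipation inequality familiar from reaction networks \citep{HJ72}.
That knowledge of the optimal reward simplifies exploration is well known for bandits \citep{BPR13}.

\section{Policy gradient with a log-partition critic}

The two calculations that open this section are motivation and are not used in the proofs.
Consider a bandit with means $\mu_a$, best arm $1$ and gaps $\Delta_a = \mu_1 - \mu_a$.
Noiseless policy gradient is the flow $\dot\theta_a = \eta \pi_a(\mu_a - \ip{\pi,\mu})$, along which
\begin{align*}
\frac{d}{dt}\big(e^{-\theta_a} - e^{-\theta_1}\big) = \frac{\eta \Delta_a}{Z}\,.
\end{align*}
Evidence is therefore accumulated with weight $1/Z$.
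Conservation of $\sum_a \theta_a$ forces $Z = \prod_a \pi_a^{-1/k}$, which grows as soon as poor arms are discarded.
Early observations then count for far more than later ones, and early noise can select the winner.

The partition function stays bounded if $\log(Z)$ is made to track the value.
The standard basis vector of the pair $(s,a)$ equals $\nabla_\theta \log \pi(a|s) + \nabla_\theta \log Z(s)$.
So when the clip is inactive, the update in Algorithm~1 is
\begin{align*}
\eta\, \delta\, \nabla_\theta \log \pi(a|s) + \eta\, \delta\, \nabla_\theta V(s)\,,
\end{align*}
which is one-step actor--critic with shared parameters and a shared learning rate.

To see why the frequency appears, take a continuing problem with $B = 1$ and $g \leq g_\star$, and ignore noise and clipping.
If $s$ is visited with frequency $d(s)$, then evidence at $s$ has weight $d(s)/Z(s)$, which is exactly $e^{-V(s)}$.
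With $D = V - h$ and $a = a_\star(s)$, the Bellman equation and convexity give
\begin{align}
\frac{d}{dt}\, e^{h(s) - \theta(s,a)} \leq -\eta\, e^{-D(s)}\, \E_{s,a}[D(s') - D(s)] \leq \eta\, \E_{s,a}\big[e^{-D(s')} - e^{-D(s)}\big]\,. \label{eq:fluid}
\end{align}
The right-hand side averages to zero under a stationary law of the optimal policy, whatever the frequencies of the learner may be.
This prevents the logits of the optimal actions from collapsing.

\paragraph{Elementary properties}
The sum of the logits is no longer conserved. Instead it records the reward.

\begin{lemma}[\textsc{bookkeeping}]\label{lem:sum}
A trajectory in a batch that starts at $s$, ends at $s'$ and has rewards $(r_t)$ changes the sum of all logits by $\eta\big[\sum_t (r_t - g)/B + V(s') - V(s)\big]$.
\end{lemma}

\begin{proof}
The function $V$ is fixed during the update, so its increments telescope.
\end{proof}

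Earning less than the baseline thus drives some logit down. The next lemma adapts the proof of \citet[Lemma 2]{L26a} and shows that this is hard to do unless $Z(s)$ is small.

\begin{lemma}\label{lem:exp}
If $\delta \geq -\lambda$ for every transition and $0 \leq \eta m \lambda \leq 1$, then
$\E[e^{-\theta'(s,a)}] \leq e^{-\theta(s,a)} + 2\eta m \lambda / Z(s)$.
\end{lemma}

\begin{proof}
Since $e^z \leq 1 + 2z$ on $[0,1]$, we have $e^{-\theta'(s,a)} \leq e^{-\theta(s,a)}(1 + 2\eta\lambda T(s,a))$.
Moreover $\E[T(s,a)] = \pi(a|s)\E[T(s)] \leq m e^{\theta(s,a)}/Z(s)$.
\end{proof}

\section{Upper bound for bandits}

The simplest case needs no batches. With $m = 1$ the algorithm adds $\eta(r - \log(Z))$ to the logit of the arm it played, provided $\log(Z) \in [0,1]$.
Let arm $1$ be optimal and $\Delta = \min_{a \neq 1}\Delta_a$.

\begin{proposition}\label{prop:bandit}
Let $m = 1$ and $\eta \leq 1/2$, and start all logits at $-\log(k)$. Then
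\begin{align*}
\E[\Reg_n] \leq \frac{ek}{\eta}\left(e + \log\left(1 + \frac{2\eta n}{k}\right)\right) + 33\,\eta\, \E\left[\sum_{t=1}^n (1 - \pi_{t,1})\right]\,.
\end{align*}
Hence $\E[\Reg_n] = O(k\log(n)/\eta)$ if $\eta \leq \Delta/66$, and $\E[\Reg_n] = O(\sqrt{kn\log(n)})$ on every bandit if $\eta = \min(1/2,\sqrt{k\log(n)/n})$.
\end{proposition}

\begin{proof}
Write $V = \log(Z)$, which starts at $0$.
Since $\partial_a V = \pi_a \in [0,1]$, an update moves $V$ towards the reward without passing it.
So $V \in [0,1]$ at every iterate and on the segments joining them.
Let $\rho = e^{\mu_1 - V} \in [1/e,e]$ and
\begin{align*}
\Psi(\theta) = e^{\mu_1}\big(e^{-\theta_1} - e^{-V}\big) + \sum_a \theta_a - V\,.
\end{align*}
Its derivatives are
\begin{align*}
\partial_a \Psi = 1 + (\rho - 1)\pi_a - \frac{\rho \ind_{a=1}}{\pi_1}\,, \qquad
\partial_a^2 \Psi = \rho\pi_a(1 - 2\pi_a) - \pi_a(1-\pi_a) + \frac{\rho\ind_{a=1}}{\pi_1}\,.
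\end{align*}
With $R = \sum_a \pi_a \Delta_a$ and $\mu_a - V = \log(\rho) - \Delta_a$,
\begin{align*}
\sum_a \pi_a(\mu_a - V)\partial_a\Psi = -R - (\rho-1)\log(\rho)\Big(1 - \sum_a \pi_a^2\Big) + (1-\rho)\sum_a \pi_a^2\Delta_a \leq -\frac{R}{e}\,.
\end{align*}
For $a \neq 1$ we have $\partial_a^2\Psi \leq e/8$, while
\begin{align*}
\partial_1^2 \Psi \leq \frac{\rho(1-\pi_1)(1 + \pi_1 + 2\pi_1^2)}{\pi_1} \leq \frac{4e(1-\pi_1)}{\pi_1}\,.
\end{align*}
An update moves one coordinate by at most $\eta$, so along it the odds $(1-\pi_1)/\pi_1$ grow by a factor of at most $e^\eta \leq 2$.
Taylor's theorem now gives
\begin{align*}
\E[\Psi(\theta')] - \Psi(\theta) \leq -\frac{\eta R}{e} + \frac{\eta^2}{2}\left(8e + \frac e8\right)(1-\pi_1) \leq -\frac{\eta R}{e} + 12\eta^2(1-\pi_1)\,.
\end{align*}
Initially $\Psi \leq e(k-1) - k\log(k)$, and always $\Psi \geq \sum_a\theta_a - 1$.
By Lemma~\ref{lem:exp}, $Z \geq 1$ and Jensen's inequality, each logit has mean at least $-\log(k + 2\eta n)$ after $n$ rounds.
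Summing over the rounds proves the first claim.
The others follow from $1 - \pi_1 \leq R/\Delta$ and $1 - \pi_1 \leq 1$.
\end{proof}

\section{Upper bound for continuing problems}\label{sec:cont}

Throughout this section Algorithm~1 is tuned by
\begin{align*}
m = \big\lceil 3\sqrt{Sn}\,\big\rceil\,, \qquad L = 6\log(n)\,, \qquad I(s) = [-L,0]\,, \qquad \eta = \frac{1}{8mL}\,,
\end{align*}
and we let $K = 500 B N m \log(n)^2$. Note that $m \leq n$.
The \emph{deficit} of a run with baseline $g$ is the sum of $g - r_t$ over its rounds so far.
Algorithm~2 uses the deficit to locate $g_\star$. Each run starts with zero logits from the state where the previous one ended, and everything stops after $n$ rounds in total.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 2.} Bisection on the baseline.\\[3pt]
let $g_0 = 0$ and $\varepsilon = 1$\\
while $\varepsilon > 1/n$:\\
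\hspace*{1.5em} run Algorithm 1 with $g = g_0 + 2\varepsilon/3$ for $\lceil 6K/\varepsilon\rceil$ rounds,\\
\hspace*{3em} stopping early if the deficit exceeds $K$\\
\hspace*{1.5em} if the deficit never exceeded $K$, then replace $g_0$ by $g_0 + \varepsilon/3$\\
\hspace*{1.5em} replace $\varepsilon$ by $2\varepsilon/3$\\
run Algorithm 1 with $g = g_0$
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:cont}
In any MDP satisfying \eqref{eq:bellman} and from any initial state, Algorithm~2 has $\Reg_n \leq 16K\log(n)$ with probability at least $1 - 12\log(n)/n^2$. In particular,
\begin{align*}
\E[\Reg_n] = O\big(B S^{3/2} k \sqrt n \log(n)^3\big)\,.
\end{align*}
\end{theorem}

The substance of the theorem is that Algorithm~1 earns any average reward that can be earned.

\begin{proposition}\label{prop:deficit}
If $0 \leq g \leq g_\star$, then from any initial state, with probability at least $1 - 2/n^2$, the deficit of Algorithm~1 is at most $K$ throughout the first $n$ rounds.
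\end{proposition}

We need a potential that makes \eqref{eq:fluid} rigorous.
Let $P_\star$ be the transition matrix of the policy $a_\star$.
Let $\nu$ be a stationary law of the chain that jumps to a uniformly random state with probability $1/(n+1)$ and otherwise follows $P_\star$. Then
\begin{align}
\nu P_\star \leq (1 + 1/n)\,\nu \qquad \text{and} \qquad \nu(s) \geq \frac{1}{(n+1)S} \geq \frac{1}{n^2}\,. \label{eq:nu}
\end{align}
Define
\begin{align*}
w(s) = \nu(s)\exp\big(h(s)/B - \theta(s,a_\star(s))\big) \qquad \text{and} \qquad W = \sum_s w(s)\,.
\end{align*}
The next lemma says that $W$ is almost a supermartingale.
The counts $T(s)$ are never compared with their means, which is why no mixing time appears.

\begin{lemma}\label{lem:W}
If $0 \leq g \leq g_\star$ and $Z(s) \geq n^{-6}$ for all $s$ at the start of a batch, then
\begin{align*}
\E[W'] \leq \left(1 + \frac{5S\log(n)}{m}\right) W + 1\,.
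\end{align*}
\end{lemma}

\begin{proof}
Let $D = V - h/B$ and $\ell(s,s') = D(s') - D(s)$, so that $|\ell| \leq L+1$.
Let $C(s,s')$ be the number of transitions from $s$ to $s'$ in the batch that used action $a_\star(s)$, and let
\begin{align*}
\bar C(s,s') = T(s)\,\pi(a_\star(s)|s)\,P_\star(s,s') \qquad \text{and} \qquad \chi(s,s') = \frac{(C(s,s') - \bar C(s,s'))^2}{\bar C(s,s')}\,.
\end{align*}
When $\bar C(s,s') = 0$, then $C(s,s') = 0$ almost surely and we set $\chi(s,s') = 0$.

\medskip\noindent\textbf{Step 1: One logit.}
Let $M(s)$ be the sum of $(r - g_\star + h(s') - h(s))/B$ over the transitions of the batch that start with $(s,a_\star(s))$.
By \eqref{eq:bellman} this is a sum of martingale differences bounded by $2$, so $\E[M(s)] = 0$ and $\E[M(s)^2] \leq 4m$.
Because $g \leq g_\star$, the increment of $\theta(s,a_\star(s))$ is at least
\begin{align*}
y = \eta\Big[M(s) + \sum_{s'} C(s,s')\ell(s,s')\Big]\,.
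\end{align*}
We have $|y| \leq \eta m(L+3) \leq 1$. By Cauchy--Schwarz and $2\eta m = 1/(4L)$,
\begin{align*}
y^2 \leq 2\eta^2M(s)^2 + \frac{\eta}{4L}\sum_{s'}C(s,s')\ell(s,s')^2\,.
\end{align*}
Using $e^{-y} \leq 1 - y + y^2$ and then Lemma~\ref{lem:young}, and dropping the arguments $(s,s')$,
\begin{align}
\frac{w'(s)}{w(s)} - 1
&\leq -\eta M(s) + 2\eta^2M(s)^2 + \eta\sum_{s'} C\Big(-\ell + \frac{\ell^2}{4L}\Big) \nonumber\\
&\leq -\eta M(s) + 2\eta^2M(s)^2 + \eta\sum_{s'} \bar C\,(e^{-\ell} - 1) + 2\eta L\sum_{s'}\chi\,. \label{eq:one}
\end{align}

\noindent\textbf{Step 2: Cancellation.}
Let $\rho(s) = e^{h(s)/B}\,T(s)/(mZ(s))$.
Since $mZ(s)/T(s) \geq Z(s) \geq e^{-L}$, the lower clip is inactive and $e^{-V(s)} = \max(1,T(s)/(mZ(s)))$.
Therefore $\rho(s) \leq e^{-D(s)} \leq \rho(s) + e$, which implies that
\begin{align*}
\rho(s)\big(e^{-\ell(s,s')} - 1\big) \leq e^{-D(s')} - \rho(s) \leq \rho(s') - \rho(s) + e\,.
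\end{align*}
By the definitions, $w(s)\bar C(s,s') = m\,\nu(s)P_\star(s,s')\rho(s)$ and $\ip{\nu,\rho} \leq W$. Hence, by \eqref{eq:nu}, on every sample path
\begin{align}
\sum_{s,s'} w(s)\,\bar C\,(e^{-\ell} - 1) \leq m\big[\ip{\nu P_\star - \nu,\rho} + e\big] \leq m\,(W/n + e)\,. \label{eq:cancel}
\end{align}

\noindent\textbf{Step 3: Sampling error.}
The batch can be generated by drawing in advance, for each state, an independent sequence of triples (action, reward, next state), and using the $j$th triple on the $j$th visit.
Fix $s,s'$ with $p = \pi(a_\star(s)|s)P_\star(s,s') > 0$.
Then $C(s,s') = X_{T(s)}$, where $(X_j)$ are the partial sums of independent Bernoulli variables with mean $p$.
So $\chi(s,s') \leq \max_{1 \leq j \leq m}(X_j - jp)^2/(jp)$, and Lemma~\ref{lem:chi} gives $\E[\chi(s,s')] \leq 8(1 + \log_2(m)) \leq 16\log(n)$.
Multiply \eqref{eq:one} by $w(s)$, sum over $s$, apply \eqref{eq:cancel} and take expectations to obtain
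\begin{align*}
\E[W'] &\leq W\left(1 + 8\eta^2m + \frac{\eta m}{n} + 32\eta LS\log(n)\right) + e\eta m \\
&= W\left(1 + \frac{1}{8mL^2} + \frac{1}{8nL} + \frac{4S\log(n)}{m}\right) + \frac{e}{8L}\,.
\end{align*}
The claim follows since $m \leq n$ and $L \geq 3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deficit}]
There are $J = \lfloor n/m\rfloor$ complete batches, and $J \leq \min(m,n/3)$.
Let $W_j$ and $Q_j$ be the values of $W$ and $Q = \sum_{s,a}e^{-\theta(s,a)}$ after $j$ batches.
Let $\tau$ be the minimum of $J$ and the first $j$ with $W_j \geq n^4$.
After $j < \tau$ batches, \eqref{eq:nu} gives
\begin{align*}
Z(s) \geq e^{\theta(s,a_\star(s))} \geq \nu(s)/W_j \geq n^{-6} \qquad \text{for all } s\,.
\end{align*}
Let $\beta = 5S\log(n)/m$, so that $(1+\beta)^J \leq \exp(5Sn\log(n)/m^2) \leq n$.
By Lemma~\ref{lem:W}, the process $(1+\beta)^{-j}W_j + J - j$ stopped at $\tau$ is a non-negative supermartingale. It starts below $e + J \leq n$.
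If $W_\tau \geq n^4$, then it reaches $n^3$, which has probability at most $1/n^2$.

By Lemma~\ref{lem:exp} with $\lambda = L+1$, the process $Q_j + (J-j)Nn^6$ stopped at $\tau$ is also a non-negative supermartingale.
It starts below $n^8$, so it reaches $n^{10}$ with probability at most $1/n^2$.

Outside these two events $\tau = J$ and all logits are at least $-10\log(n)$ after each of the $J$ batches.
By Lemma~\ref{lem:sum}, for all $j \leq J$,
\begin{align*}
\sum_{t=1}^{jm}(g - r_t) \leq B\left(\frac{10N\log(n)}{\eta} + JL\right) \leq B\big(480Nm\log(n)^2 + 6m\log(n)\big)\,.
\end{align*}
An incomplete batch adds at most $m$, and the total is at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
There are at most $\log_{3/2}(n) + 2 \leq 4\log(n)$ runs.
Call a run bad if $g \leq g_\star$ and its deficit exceeds $K$, or if the sum of $r_t - g_\star$ over an initial segment of the run exceeds $K$.
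By \eqref{eq:bellman}, the variables $r_t - g_\star + h(s_{t+1}) - h(s_t)$ have non-positive conditional mean and conditional range at most $2B$.
By the maximal Azuma--Hoeffding inequality, with probability at least $1 - 1/n^2$ the sums of $r_t - g_\star$ in a run stay below $B + 2B\sqrt{n\log(n)} \leq K$.
Together with Proposition~\ref{prop:deficit}, each run is bad with conditional probability at most $3/n^2$.

Suppose that no run is bad. We claim that $g_\star \in [g_0,g_0+\varepsilon]$ at the start of every run, which is true for the first.
If the deficit of a run in the loop exceeds $K$, then $g_\star < g = g_0 + 2\varepsilon/3$.
If instead it completes its $u = \lceil 6K/\varepsilon\rceil$ rounds with deficit at most $K$, then $ug - K \leq ug_\star + K$ and so $g_\star \geq g - 2K/u \geq g_0 + \varepsilon/3$.
The claim follows by induction.

The regret of a run is its deficit plus $g_\star - g$ times its length.
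For a run in the loop this is at most $K + 1 + (\varepsilon/3)\lceil 6K/\varepsilon\rceil \leq 4K$.
For the run after the loop, $g_\star - 1/n \leq g \leq g_\star$ and it is at most $K + 1$.
Summing gives the first statement. The second follows because $\Reg_n \leq n$.
\end{proof}

\section{Upper bounds for episodic problems}\label{sec:epi}

In an episodic problem the terminal state fixes the level of the critic, so there is no baseline to search for.
The independence of the episodes also removes the sum over next states in Step~3 above.
To get the best dependence on $S$ and $k$ we allow one more parameter.
Given $\kappa \geq 0$, define $x(s,a) > 0$ by
\begin{align}
\log(x(s,a)) + \kappa\, x(s,a) = \theta(s,a)\,, \label{eq:link}
\end{align}
and use $x(s,a)$ in place of $\exp(\theta(s,a))$ in the definitions of $Z$ and $\pi$ in Algorithm~1.
The softmax is the case $\kappa = 0$.

\begin{theorem}\label{thm:epi}
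Let $m = \lceil\sqrt{(1+\kappa)n}\,\rceil$ and $\eta = (1+\kappa)/(500m)$. Then in every episodic MDP,
\begin{align*}
\E[\Reg_n] = O\left((Sk + H\kappa)\sqrt{\frac{n}{1+\kappa}}\,\log(n)\right)\,.
\end{align*}
This is $O(Sk\sqrt n\log(n))$ for $\kappa = 0$ and $O(\sqrt{HSkn}\log(n))$ for $\kappa = Sk/H$.
\end{theorem}

\begin{remark}
With $S_0$ states per layer and rewards in $[0,1]$ at every step, the second bound reads $O(\sqrt{H^4S_0kn}\log(n))$.
Up to logarithms this is the leading term for Q-learning with Bernstein bonuses \citep{Jin18}, here with no lower-order term.
The minimax lower bound is $\Omega(\sqrt{H^3S_0kn})$ \citep{Dom21}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:epi}]
We may assume that $n/(1+\kappa) \geq \log(n)^2$, since otherwise the claim follows from $\Reg_n \leq n$.
Then $1 + \kappa \leq n$ and $m \leq n$.
Let $d(s)$ and $d_\star(s)$ be the probabilities that an episode visits $s$ under $\pi$ and $a_\star$, respectively.
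Abbreviate $x(s) = x(s,a_\star(s))$ and $u(s) = d_\star(s)e^{V_\star(s)} \in [0,e]$.
With $F(x) = 1/x - \kappa\log(x)$, define
\begin{align*}
\Phi = \sum_{s,a}\left[\theta(s,a) + \log(n) + \frac{1}{n\,x(s,a)}\right] + \sum_s u(s)F(x(s)) \qquad \text{and} \qquad W = \sum_s\frac{u(s)}{x(s)}\,.
\end{align*}
For $x > 0$ we have $\log(nx) + 1/(nx) \geq 1$ and $x \geq u(s)\log(x)$. So by \eqref{eq:link},
\begin{align}
\Phi \geq N + W\,. \label{eq:Phi}
\end{align}
The first four steps concern a single batch. Let $R = v_\star - v(\pi)$ and $\gamma = 1/125$, so that $\eta m = \gamma(1+\kappa)/4$.

\medskip\noindent\textbf{Step 1: The updates are small.}
Let $\omega(s) = \min(1,mZ(s)/T(s))$, and let $z(s,a)$ be $\omega(s)$ times the increment of $\theta(s,a)$.
If $\omega(s) < 1$, then $V(s) = 0$ and every $\delta$ at $s$ is non-negative. Also $|\delta| \leq 1$ always. Hence
\begin{align*}
\theta'(s,a) \geq \theta(s,a) + z(s,a) \qquad \text{and} \qquad |z(s,a)| \leq \eta\,\omega(s)T(s,a)\,.
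\end{align*}
Given $T(s)$, the count $T(s,a)$ is binomial with success probability $x(s,a)/Z(s)$.
Since $\omega(s)T(s) \leq mZ(s)$ and $e^\omega - 1 \leq 2\omega$ on $[0,1]$,
\begin{align}
\E[\omega(s)T(s,a)] \leq m\,x(s,a) \qquad \text{and} \qquad \E\big[e^{\omega(s)T(s,a)}\big] \leq e^{2m\,x(s,a)}\,. \label{eq:bin}
\end{align}
Let $\cG$ be the event that $\eta\,\omega(s)T(s,a) \leq \gamma(1 + \kappa x(s,a))$ for all $s,a$.
If $\kappa \leq 1$, then $\eta m \leq \gamma$ and $\cG$ always holds.
Otherwise $2\eta m \leq \gamma\kappa$, and Markov's inequality with \eqref{eq:bin} gives
\begin{align*}
\bbP(\cG^c) \leq Ne^{-\gamma/\eta} = Ne^{-4m/(1+\kappa)} \leq n^{-3}\,.
\end{align*}

\noindent\textbf{Step 2: Expansion.}
Let $D = V - V_\star$, with $D(\bot) = 0$. Let $\mathcal I(s)$ be the set of episodes of the batch that take action $a_\star(s)$ in $s$.
For $i \in \mathcal I(s)$, split the temporal difference of that transition as
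\begin{align*}
\delta_i = \zeta_i + \ell_i\,, \qquad \zeta_i = r + V_\star(s') - V_\star(s)\,, \qquad \ell_i = D(s') - D(s)\,,
\end{align*}
and let $M(s) = \sum_{i\in\mathcal I(s)}\zeta_i$. On $\cG$, Cauchy--Schwarz gives
\begin{align*}
\frac{2z(s,a_\star(s))^2}{1 + \kappa x(s)} \leq 4\eta^2\omega(s)M(s)^2 + 4\gamma\eta\,\omega(s)\sum_{i\in\mathcal I(s)}\ell_i^2\,.
\end{align*}
Let $Y_i$ and $s^i$ be the return and first state of episode $i$.
By Lemmas~\ref{lem:sum} and~\ref{lem:link}, on $\cG$ we have $\Phi' - \Phi \leq X_1 + X_2 + X_3 + X_4$, where
\begin{align*}
X_1 &= \eta\sum_{i=1}^m\big(Y_i - V(s^i)\big)\,, &
X_2 &= \eta\sum_s\frac{u(s)\omega(s)}{x(s)}\sum_{i\in\mathcal I(s)}\big(-\delta_i + 4\gamma\ell_i^2\big)\,,\\
X_3 &= 4\eta^2\sum_s\frac{u(s)\omega(s)M(s)^2}{x(s)}\,, &
X_4 &= \frac{2\eta}{n}\sum_{s,a}\frac{\omega(s)T(s,a)}{x(s,a)}\,.
\end{align*}

\noindent\textbf{Step 3: The main terms.}
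By symmetry, $\E[X_1 + X_2]$ is $m$ times the expected contribution of the first episode.
Define $\hat d(s)$ so that $m\hat d(s)$ is one plus the number of visits to $s$ in the other $m-1$ episodes.
Let $\hat V(s) = \clip_{I(s)}(\log(Z(s)/\hat d(s)))$ and $\hat D = \hat V - V_\star$, both zero at $\bot$.
These functions are independent of the first episode, and on the states it visits $V = \hat V$ and $\omega = \min(1,Z/\hat d)$.
Let
\begin{align*}
b(s) = \E_{s,a_\star(s)}\big[\hat D(s') - \hat D(s)\big] \qquad \text{and} \qquad q(s) = \E_{s,a_\star(s)}\big[(\hat D(s') - \hat D(s))^2\big]\,,
\end{align*}
with $\hat D$ held fixed. By the Bellman equation, $b(s) = \E_{s,a_\star(s)}[r + \hat V(s')] - \hat V(s)$.
The first episode is in $\mathcal I(s)$ with probability $d(s)x(s)/Z(s)$. Dropping the argument $s$, it follows that
\begin{align}
\E[X_1] = \eta m\,\E\big[v(\pi) - \ip{d_1,\hat V}\big] \quad \text{and} \quad
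\E[X_2] = \eta m\,\E\left[\sum_s\frac{u\,d}{\max(Z,\hat d)}\,(-b + 4\gamma q)\right]\,. \label{eq:loo}
\end{align}
The ratio $d/\max(Z,\hat d)$ differs from $\min(1,\hat d/Z)$ by $\epsilon = |d - \hat d|/\max(Z,\hat d)$.
Next, $\min(1,\hat d/Z)\,b \geq e^{-\hat V}b$.
Indeed, equality holds when the upper clip is inactive. When it is active, $\hat d/Z \leq e^{-\hat V}$, and $b \leq 0$ because $\hat V(s) = c(s)$.
Since $|\hat D| \leq 1$, we also have $|b| \leq \sqrt q$ and $q \leq 2\sqrt q$. Therefore
\begin{align*}
\frac{u\,d}{\max(Z,\hat d)}\,(-b + 4\gamma q)
&\leq d_\star\Big[-e^{-\hat D}b + 4e\gamma q + e(1+8\gamma)\,\epsilon\sqrt q\Big] \\
&\leq d_\star\Big[-e^{-\hat D}b + \frac{q}{2e} + 25\epsilon^2\Big]\,,
\end{align*}
where the second line uses $e(1+8\gamma) \leq 3$ and $3\epsilon\sqrt q \leq 0.09q + 25\epsilon^2$ and $4e\gamma + 0.09 \leq 1/(2e)$.
The second derivative of $z \mapsto e^{-z}$ is at least $1/e$ on $[-1,1]$, so
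\begin{align*}
-e^{-\hat D(s)}b(s) + \frac{q(s)}{2e} \leq \E_{s,a_\star(s)}\big[e^{-\hat D(s')} - e^{-\hat D(s)}\big]\,.
\end{align*}
Summed against $d_\star$, the right-hand side telescopes to $1 - \ip{d_1,e^{-\hat D}} \leq \ip{d_1,\hat D} = \ip{d_1,\hat V} - v_\star$.
Finally, $\epsilon^2 \leq (d-\hat d)^2/(Z\hat d)$, so Lemma~\ref{lem:addone} gives $\E[\epsilon^2] \leq 1/(mZ)$, and $\sum_s d_\star/Z \leq W$.
Substituting in \eqref{eq:loo}, the critic cancels and
\begin{align*}
\E[X_1 + X_2] \leq -\eta mR + 25\eta W\,.
\end{align*}

\noindent\textbf{Step 4: The remaining terms.}
Condition on the states and actions of all episodes up to and including the layer of $s$.
This determines $\omega(s)$ and $\mathcal I(s)$, and leaves the $\zeta_i$ independent and centred with a common variance $\sigma^2(s)$.
By \eqref{eq:bin}, $\E[\omega(s)M(s)^2] \leq m\,x(s)\sigma^2(s)$.
Under the optimal policy the variables $\zeta$ along an episode are martingale differences that sum to the return minus the optimal value of the first state.
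Since returns lie in $[0,1]$, we get $\sum_s d_\star(s)\sigma^2(s) \leq 1/4$ and so $\E[X_3] \leq 3\eta^2m$.
By \eqref{eq:bin} again, $\E[X_4] \leq 2\eta N$.
On every outcome $X_1 + \dots + X_4 \geq -\eta m(1+W) \geq -\eta m\Phi$, so restricting its expectation to $\cG$ adds at most $\eta m\Phi\,\bbP(\cG^c) \leq \eta\Phi$.
Collecting the bounds and using \eqref{eq:Phi},
\begin{align}
\E[\Phi'\ind_{\cG}] \leq (1 + 26\eta)\Phi - \eta mR + 3\eta^2m\,. \label{eq:drift}
\end{align}

\noindent\textbf{Step 5: Summation.}
Complete the last batch if necessary, so that there are $J = \lceil n/m\rceil \leq 2n/m$ batches.
Let $\Phi_j$ and $R_j$ be the values after $j$ batches and $A_j$ the event that $\cG$ held in each of them.
By \eqref{eq:drift},
\begin{align*}
\E[\Phi_{j+1}\ind_{A_{j+1}}] \leq (1+26\eta)\,\E[\Phi_j\ind_{A_j}] - \eta m\,\E[R_j\ind_{A_j}] + 3\eta^2m\,.
\end{align*}
The tuning gives $\eta J \leq 1/250$, so $(1+26\eta)^J \leq 2$.
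Divide by $(1+26\eta)^{j+1}$ and sum. Since $\Phi_J \geq 0$ and $R_j \geq 0$,
\begin{align*}
\E[\Reg_n] \leq n\,\bbP(A_J^c) + m\sum_{j=0}^{J-1}\E[R_j\ind_{A_j}] \leq 1 + \frac{2\Phi_0}{\eta} + 12\eta n\,.
\end{align*}
At $\theta = 0$ we have $x \geq 1/(1+\kappa) \geq 1/n$.
Together with $\sum_s u(s) \leq eH$ this gives $\Phi_0 \leq (N + eH(1+\kappa))(1 + \log(n))$.
The theorem follows from $H \leq N$ and the choice of $\eta$ and $m$.
\end{proof}

\section{Discussion}

\paragraph{Source of the exploration}
Our results concern a modified algorithm and do not contradict the lower bounds of \citet{L26a} or \citet{Li21}.
The term $-\log(T(s)/m)$ makes rarely visited states look attractive, and in that sense it is an exploration device.
It is not a confidence width, since it depends only on the current batch and cancels along every trajectory.
Its role in the proofs is to make the speed of learning at a state a function of the critic at that state.

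\paragraph{Dependence on $S$, $k$ and $H$}
The rates do not improve on those of the best optimistic algorithms.
For continuing problems the minimax rate is $\sqrt{BSkn}$ up to logarithms when $n$ is large \citep{BZ24}.
A factor $\sqrt S$ in Theorem~\ref{thm:cont} comes from bounding the sampling error separately for each next state.
For episodic problems we do not know whether the factor $\sqrt H$ can be removed, or whether the softmax itself attains the rate proved for $\kappa = Sk/H$.

\paragraph{Batches and tuning}
For MDPs the algorithm uses batches and needs to know $n$. In continuing problems it also needs $B$ and restarts.
It would be interesting to analyse a version that updates after every step and learns $g$ by averaging.

\paragraph{Function approximation}
The update makes sense for any network with a softmax output and a model of the state frequencies.
Our proofs use that each logit moves only when its own action is taken, and we make no claim beyond the tabular case.

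\appendix

\section{Technical inequalities}

\begin{lemma}\label{lem:young}
Let $L \geq 3$, $|\ell| \leq L+1$, $C \geq 0$ and $\bar C > 0$. Then
\begin{align*}
C\Big(-\ell + \frac{\ell^2}{4L}\Big) \leq \bar C\,(e^{-\ell} - 1) + \frac{2L(C - \bar C)^2}{\bar C}\,.
\end{align*}
\end{lemma}

\begin{proof}
For $\ell \leq 0$ we have $e^{-\ell} - 1 + \ell \geq \ell^2/2$.
For $\ell \geq 0$, the inequality $\tanh(\ell/2) \leq \ell/2$ gives $e^{-\ell} \geq (2-\ell)/(2+\ell)$ and so $e^{-\ell} - 1 + \ell \geq \ell^2/(2+\ell)$.
In both cases $e^{-\ell} - 1 + \ell \geq \ell^2/(2L)$.
Hence $f = -\ell + \ell^2/(4L)$ satisfies $\bar Cf \leq \bar C(e^{-\ell} - 1) - \bar C\ell^2/(4L)$.
Since $|f| \leq 4|\ell|/3$, also
\begin{align*}
(C - \bar C)f \leq \frac{\bar C\ell^2}{4L} + \frac{16L}{9}\,\frac{(C-\bar C)^2}{\bar C}\,.
\end{align*}
Adding the two bounds finishes the proof.
\end{proof}

\begin{lemma}\label{lem:chi}
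Let $(X_j)$ be the partial sums of independent Bernoulli variables with mean $p > 0$. Then
\begin{align*}
\E\left[\max_{1\leq j\leq m}\frac{(X_j - jp)^2}{jp}\right] \leq 8(1 + \log_2(m))\,.
\end{align*}
\end{lemma}

\begin{proof}
By Doob's $L^2$ inequality, the maximum over $2^i \leq j < 2^{i+1}$ has mean at most $4\cdot 2^{i+1}p/(2^ip) = 8$.
At most $1 + \log_2(m)$ such ranges are needed.
\end{proof}

\begin{lemma}\label{lem:addone}
Let $X$ be binomial with $m-1$ trials and success probability $d$, and let $\hat d = (1+X)/m$. Then $\E[(d-\hat d)^2/\hat d] \leq 1/m$.
\end{lemma}

\begin{proof}
The identity $\frac{m}{j+1}\binom{m-1}{j} = \binom{m}{j+1}$ gives $\E[d/\hat d] = 1 - (1-d)^m \leq 1$. Also $\E[\hat d] \leq d + 1/m$.
Hence $\E[(d-\hat d)^2/\hat d] = d\,\E[d/\hat d] - 2d + \E[\hat d] \leq 1/m$.
\end{proof}

\begin{lemma}\label{lem:link}
Let $x$ and $x'$ correspond to $\theta$ and $\theta'$ under \eqref{eq:link}, and let $F(x) = 1/x - \kappa\log(x)$.
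If $\theta' \geq \theta + z$ and $|z| \leq (1+\kappa x)/2$, then
\begin{align*}
F(x') - F(x) \leq -\frac zx + \frac{2z^2}{x(1+\kappa x)} \qquad \text{and} \qquad \frac1{x'} - \frac1x \leq \frac{2|z|}{x}\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $y = z/(1+\kappa x) \in [-1/2,1/2]$.
Since $\log(x(1+y)) + \kappa x(1+y) \leq \theta + z$, we have $x' \geq x(1+y)$, which gives the second claim.
Since $F$ is decreasing and $\log(1+y) \geq y/(1+y) \geq y - 2y^2$,
\begin{align*}
F(x') - F(x) \leq -\frac{y}{x(1+y)} - \kappa\log(1+y) \leq -\frac{1+\kappa x}{x}\,(y - 2y^2)\,,
\end{align*}
which is the first claim.
\end{proof}

\end{document}
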